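# THE EFFECTIVE HORIZON OF A DIRICHLET BANDIT

Claude

*Autonomous unpublished manuscript*

An arm governed by a Dirichlet process of prior weight $M$ competes with a known arm for $n$ stages. We ask for the shorter horizon $n/K$ at which the arm would have the same break-even value if one selection revealed its mean. The largest possible $K$ is essentially $H=\sum_{k<n}M/(M+k)$, the expected number of fresh draws from the base distribution. It equals $H$ when $n\le 2M$, always lies between $H$ and $2H$, and is asymptotic to $H$ as $n/M\to\infty$. For a fixed prior with no atom at its upper endpoint, the best limiting constant is instead $M+1$, and we find the break-even value asymptotically. Only a first moment is assumed.

*Key words and phrases.* Dirichlet bandits, one-armed bandits, break-even value, optimal stopping, optimistic Gittins index.

## 1. Introduction

One of two arms is selected at each of $n$ stages, with the aim of maximizing the expected total return. Arm 2 always returns $\lambda$. The returns $X_1,X_2,\ldots$ of arm 1 are a sample from $P$, a Dirichlet process with parameter $\alpha=MF$ (Ferguson, 1973). Throughout, $M>0$ and $F$ is nondegenerate with finite mean $\mu$. The maximal expected return is $W_n(\alpha,\lambda)$.

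Clayton and Berry (1985) introduced this problem, and we use three of their conclusions.

- It suffices to consider strategies that never return to arm 1 after leaving it.
- There is a break-even value $\Lambda_n(\alpha)\ge\mu$ such that arm 1 is optimal initially if and only if $\lambda\le\Lambda_n(\alpha)$. For $\lambda\ge\Lambda_n(\alpha)$ we have $W_n(\alpha,\lambda)=n\lambda$.
- For $n\ge2$, $\Lambda_{n-1}(\alpha+\delta_x)$ is nondecreasing in $x$ and equals $\Lambda_n(\alpha)$ at a break-even observation $x=b_n(\alpha)$.

These quantities are hard to calculate. The exception is the degenerate process $0\cdot F$, whose observations all equal the first. Clayton and Berry used it to prove $b_n(\alpha)\le\Lambda_n(0\cdot F)$. Yu (2011) proved their conjectures that $\Lambda_n(MF)$ decreases in $M$ and that

$$\Lambda_n(\alpha)\le b_n(\alpha).\tag{1.1}$$

Another degenerate process is more closely tied to $P$. Let $\theta=\int x\,dP(x)$ and let $G$ be its distribution. The arm $0\cdot G$ has the same unknown mean as arm 1, but discloses it at the first selection. Put

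$$A(\lambda)=E(\theta-\lambda)^+,\qquad B(\lambda)=E(\lambda-\theta)^+ .$$

By equation (4.1) of Clayton and Berry, $\Lambda_r(0\cdot G)$ is the root of $rA(\lambda)=B(\lambda)$, an expectile of $G$. We take this as the definition for all real $r>0$.

Our question is how much of the horizon is lost by having to learn $\theta$ one observation at a time. That is, we ask for the size of the factor $K=K_n(\alpha)$ defined by

$$\Lambda_n(\alpha)=\Lambda_{n/K}(0\cdot G),\qquad\text{or equivalently}\qquad K_n(\alpha)=\frac{nA(\Lambda_n(\alpha))}{B(\Lambda_n(\alpha))}.$$

The answer involves

$$\rho_k=\frac{M}{M+k},\qquad H=H_n=\sum_{k=0}^{n-1}\rho_k .$$

For continuous $F$, $H$ is the expected number of distinct values among $X_1,\ldots,X_n$ (Antoniak, 1974). In Section 4 we prove

$$H\le\sup_F K_n(MF)\le\min\{2H,(\sqrt H+\sqrt M)^2\},\tag{1.2}$$

with equality on the left when $n\le2M$. In particular, whatever $F$ may be, arm 1 should be selected if $nA(\lambda)>2HB(\lambda)$, and arm 2 if $nA(\lambda)<B(\lambda)$.

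The inequality $K\ge1$ is known. For geometric discounting it says that the Gittins index is at most the optimistic index of Gutin and Farias (2016). The closest converse we know is due to Russo (2019), who treats normal arms. He samples a fixed number of times, of order the squared logarithm of the horizon, and shows that the two indices differ by $o(1)$. Other estimates for parametric arms are given by Chang and Lai (1987) and Lattimore (2016). We know of no earlier converse that is uniform in $F$, or that identifies the worst-case factor even for Bernoulli arms.

Section 2 presents the supermartingale on which our bounds rest. Section 3 studies strategies that abandon arm 1 after a given total loss. A byproduct is a Bayes regret bound of order $\sqrt n$ with the best leading constant. Vashishtha and Maillard (2025) obtain this order for several Dirichlet arms with sub-Gaussian returns; our bound concerns one unknown arm and does not require a variance. In Section 5 we fix $\alpha$ and let $n$ grow. There we find the asymptotic behavior of $\Lambda_n$ and $b_n$ for the uniform and normal priors that Clayton and Berry tabulated for $n\le4$.

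## 2. Expected gains and losses

In this section and the next we subtract $\lambda$ from all returns, so that $\lambda=0$. Let $\mathcal F_k$ be generated by $X_1,\ldots,X_k$, let $S_k=X_1+\cdots+X_k$, and put

$$A_k=E(\theta^+\mid\mathcal F_k),\qquad B_k=E(\theta^-\mid\mathcal F_k),\qquad A=A_0,\quad B=B_0 .$$

The posterior parameter is $\alpha+\sum_1^k\delta_{X_i}$, so

$$A_k-B_k=E(\theta\mid\mathcal F_k)=\frac{M\mu+S_k}{M+k}.\tag{2.1}$$

Given $\mathcal F_k$, $\theta$ is distributed as

$$V_0\theta'+V_1X_1+\cdots+V_kX_k,\tag{2.2}$$

where $\theta'$ has distribution $G$ and is independent of $(V_0,\ldots,V_k)$, a Dirichlet vector with parameters $(M,1,\ldots,1)$.

We write $E[Y;D]$ for $E(Y1_D)$. A stopping time $\tau$, possibly randomized, defines the strategy that selects arm 1 at the first $\tau\wedge n$ stages. Hence

$$W_n(\alpha,0)=\sup_\tau\sum_{k=0}^{n-1}E[\theta;\tau>k]\le nA.\tag{2.3}$$

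The following lemma says that the product of the expected gain and the expected loss must shrink at a definite rate.

**LEMMA 2.1.** *The sequence $(M+k)A_kB_k$, $k\ge0$, is a supermartingale.*

PROOF. Since every posterior is again a Dirichlet process, it suffices to prove $(M+1)E(A_1B_1)\le MAB$. We project onto the linear functionals $P\phi=\int\phi\,dP$. These play the role of the first-degree eigenfunctions of Diaconis, Khare and Saloff-Coste (2008). If $\phi$ and $\psi$ are bounded and have mean zero under $F$, then

$$E(P\phi\,P\psi)=E[\phi(X_1)\psi(X_2)]=\frac1{M+1}\int\phi\psi\,dF.\tag{2.4}$$

Let $\chi$ be bounded and let $\eta=P\chi$. Define

$$f_\pm(X_1)=E(\eta^\pm\mid X_1)-E\eta^\pm,\qquad R_\pm=\eta^\pm-E\eta^\pm-(M+1)Pf_\pm .$$

For $\phi$ as above, $E(\eta^\pm P\phi)=E[\eta^\pm\phi(X_1)]=\int f_\pm\phi\,dF$. By (2.4), $R_\pm$ is therefore orthogonal to every such $P\phi$, as well as to the constants.

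Also $(M+1)(f_+-f_-)=\chi-E\eta$, so $R_+$ and $R_-$ are the same variable $R$. It follows that

$$0=E(\eta^+\eta^-)=E\eta^+E\eta^-+(M+1)\int f_+f_-\,dF+ER^2,$$

and hence

$$(M+1)E\big[E(\eta^+\mid X_1)\,E(\eta^-\mid X_1)\big]=M\,E\eta^+E\eta^--ER^2\le M\,E\eta^+E\eta^- .$$

Now take $\chi(x)=(-t)\vee(x\wedge t)$ and let $t\to\infty$. Then $\eta\to\theta$ in $L^1$, so the two conditional expectations converge to $A_1$ and $B_1$ almost surely along a subsequence. Fatou's lemma completes the proof. □

**COROLLARY 2.1.** *For $z>0$,*

$$E\big[\theta^+;\ (M+k)B_k\ge z\text{ for some }k\big]\le MAB/z .$$

PROOF. Let $T$ be the first such $k$. By optional stopping,

$$zE[\theta^+;T\le k]=zE[A_T;T\le k]\le E[(M+T)A_TB_T;T\le k]\le MAB .$$

Let $k\to\infty$. □

**PROPOSITION 2.1.** *For all $\alpha$ and $n$, $W_n(\alpha,0)\ge\frac12nA-HB$.*

PROOF. If $B=0$ then $W_n(\alpha,0)=nA$, so assume $B>0$. Let $\xi$ be uniform on $(0,1)$ and independent of everything else. Let $\tau$ be the first $k$ with $\xi B_k\ge\rho_kB$.

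Applying Corollary 2.1 with $z=MB/\xi$ and averaging over $\xi$ gives $E[\theta^+;\tau<\infty]\le A/2$. On the other hand,

$$E[\theta^-;\tau>k]\le E\big[B_k\Pr(\xi B_k<\rho_kB\mid\mathcal F_k)\big]\le\rho_kB .$$

Thus

$$E[\theta;\tau>k]\ge\tfrac12A-\rho_kB,\tag{2.5}$$

and the result follows from (2.3). □

REMARK. The stopping time in (2.5) does not depend on $n$, so (2.5) may be summed against any discount sequence. For example, the Gittins index of arm 1 with discount factor $d$ is at least $\Lambda_r(0\cdot G)$, where $1/r=2(1-d)\sum_{k\ge0}d^k\rho_k$. The optimistic index is $\Lambda_{1/(1-d)}(0\cdot G)$.

## 3. Stop-loss strategies

To remove the factor $\frac12$ from Proposition 2.1 we use the exchangeability of the observations. For $y\ge0$ let

$$\tau=\min\{k\ge1:S_k\le-y\},\qquad q_k=\Pr(\tau>k),\qquad u_k=E[\theta^+;\tau>k].$$

The next lemma comes from the cyclic-shift method of Kac (1954) and Spitzer (1956).

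**LEMMA 3.1.** *For $y\ge0$, $\sum_{k\ge1}k^{-1}E[S_k^-;S_k>-y]\le y$.*

PROOF. Let $I_k=\min_{0\le j\le k}S_j$. We claim that the values of $I_{k-1}-I_k$ for the $k$ cyclic shifts of $(X_1,\ldots,X_k)$ add up to $S_k^-$.

If $S_k\ge0$, they all vanish. If $S_k<0$, extend $X_1,\ldots,X_k$ periodically in both directions, with partial sums $s_j$ satisfying $s_{j+k}=s_j+S_k$. Then $J_j=\min_{i\le j}s_i$ is attained at some $i>j-k$. For the shift ending at position $j$, the value in question is therefore $(J_{j-1}-s_j)^+=J_{j-1}-J_j$. Summing over a period gives $-S_k$, as claimed.

Since $S_k$ is unchanged by the shifts, exchangeability yields

$$k^{-1}E[S_k^-;S_k>-y]=E[I_{k-1}-I_k;S_k>-y].$$

A nonzero term of $\sum_k(I_{k-1}-I_k)1_{\{S_k>-y\}}$ has $I_k=S_k>-y$. So this sum is at most $y$. □

**LEMMA 3.2.** *For $y\ge0$,*

$$W_n(\alpha,0)\ge\mu\sum_{k=0}^{n-1}\rho_kq_k+\sum_{k=1}^{n-1}\frac1{M+k}\sum_{i=0}^{k-1}u_i-y.\tag{3.1}$$

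*Consequently, if $z>0$ and $z\ge-M\mu$, then*

$$W_n(\alpha,0)\ge H(\mu\wedge0)+(n-H)\Big(A-\frac{MAB}z\Big)-z-M\mu.\tag{3.2}$$

PROOF. By (2.1),

$$E[\theta;\tau>k]=\mu\rho_kq_k+\frac{E[S_k^+;\tau>k]-E[S_k^-;\tau>k]}{M+k}.$$

By Lemma 3.1, the terms involving $S_k^-$ sum to at most $y$. Since $S_\tau\le0$, we have $S_k^+1_{\{\tau>k\}}\ge S_{k\wedge\tau}1_{\{\theta>0\}}$. Conditioning on $P$ then gives

$$E[S_k^+;\tau>k]\ge\sum_{i<k}E[X_{i+1};\tau>i,\theta>0]=\sum_{i<k}u_i .$$

This proves (3.1).

For (3.2) take $y=z+M\mu$. When $\tau<\infty$, (2.1) gives $(M+\tau)B_\tau\ge-M\mu-S_\tau\ge z$. Hence $u_i\ge A-MAB/z$ by Corollary 2.1. Finally, $\sum_{k<n}k/(M+k)=n-H$. □

A player who knows $P$ expects $nA$, so $nA-W_n(\alpha,0)$ is the minimal Bayes regret.

**THEOREM 3.1.** *For all $\alpha$ and $n$,*

$$nA-W_n(\alpha,0)\le2\sqrt{nMAB}+(H+M)(A\vee B).$$

PROOF. If $AB=0$ the left side vanishes. Otherwise put $z=\sqrt{nMAB}+M\mu^-$ in (3.2), and note that $A+\mu^-=A\vee B$ and $\mu^+\le A$. □

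The leading term cannot be reduced, for any values of $M$, $A$ and $B$.

EXAMPLE 3.1. Fix $g,\ell>0$. Let $F$ give probability $1-p$ to $-\ell$ and probability $p$ to $-\ell+g/p$. Then $\theta=-\ell+gw/p$, where $w$ is beta with parameters $Mp$ and $M(1-p)$. As $p\to0$,

$$E\sqrt w=\frac{\Gamma(Mp+\frac12)\Gamma(M)}{\Gamma(Mp)\Gamma(M+\frac12)}=O(p),\qquad\text{so } w/p\to0\text{ in probability.}\tag{3.3}$$

Thus $B\to\ell$ and $A=\mu+B\to g$.

Let $D_j$ be the event that the first $j$ observations equal $-\ell$. Then $\Pr(D_j)\to1$ and $E(\theta\mid D_j)=-\ell+g\rho_j$. Hence $E[\theta^-;D_j]\to\ell$ and $E[\theta^+;D_j]\to g\rho_j$.

Consider a nonrandomized strategy, and suppose it takes $j$ observations when it sees only $-\ell$. Its regret is at least $E[j\theta^-+(n-j)\theta^+;D_j]$. This tends to

$$j\ell+(n-j)g\rho_j\ge2\sqrt{(n+M)Mg\ell}-M(g+\ell).\qquad\square$$

For short horizons the choice $y=0$ gives a sharper conclusion.

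**PROPOSITION 3.1.** *Suppose that*

$$H(H-1)\ge M(n-H),\tag{3.4}$$

*as is the case when $n\le2M$. If $nA>HB$, then $W_n(\alpha,0)>0$.*

PROOF. Generate $X_1,X_2,\ldots$ by applying the successive predictive quantile functions to independent uniform variables. Increasing an observation moves all later predictive distributions to the right, so each $X_i$ is a nondecreasing function of the uniforms. The same is then true of $1_{\{\tau>i\}}$ and, by (2.2), of $A_i$. Nondecreasing functions of independent variables are nonnegatively correlated (Esary, Proschan and Walkup, 1967). Therefore $u_i\ge Aq_i$.

Now (3.1) with $y=0$ gives $W_n(\alpha,0)\ge\sum_{i<n}q_i\rho_ic_i$, where

$$c_i=\mu+\frac AM(M+i)T_i,\qquad T_i=\sum_{k=i+1}^{n-1}\frac1{M+k}.$$

We have $\sum_{i<n}\rho_ic_i=H\mu+(n-H)A=nA-HB>0$. By (3.4),

$$c_0=\mu+A(H-1)/M\ge\mu+A(n-H)/H>0 .$$

The differences $c_{i+1}-c_i=A(T_i-1)/M$ decrease, so the $c_i$ change sign at most once. Hence every partial sum $\sum_{i<j}\rho_ic_i$, $1\le j\le n$, is positive. Since $1=q_0\ge q_1\ge\cdots\ge0$, the sum $\sum_{i<n}q_i\rho_ic_i$ is a convex combination of these partial sums, and so is positive.

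Finally, Jensen's inequality gives $H\ge2nM/(2M+n-1)$ and $H-1\ge2(n-1)M/(2M+n)$. If $n\le2M$, then $H-1\ge(n-1)/2$. So $H(H-1+M)\ge nM$, which is (3.4). □

## 4. Bounds for the break-even value

We now prove (1.2).

**THEOREM 4.1.** *Let $M>0$ and $n\ge1$.*

(i) *For every $F$, $\;1\le K_n(MF)\le\min\{2H,(\sqrt H+\sqrt M)^2\}$.*

(ii) *If (3.4) holds, then $K_n(MF)\le H$ for every $F$.*

(iii) *The supremum of $K_n(MF)$ over two-point distributions $F$ is at least $H$.*

PROOF. Shift the returns so that $\Lambda_n(\alpha)=0$. Then $W_n(\alpha,0)=0$, $\mu=A-B\le0$, and $K=nA/B$. Since arm 1 is optimal, (2.3) gives

$$0=\mu+EW_{n-1}(\alpha+\delta_{X_1},0)\le\mu+(n-1)EA_1=nA-B.\tag{4.1}$$

As $\theta$ is nondegenerate and $A\le B\le nA$, both $A$ and $B$ are positive, and $K\ge1$. Proposition 2.1 gives $K\le2H$, and Proposition 3.1 gives (ii).

To finish (i), suppose $K>(\sqrt H+\sqrt M)^2$. Since $K\le2H$, this forces $M\le H/2$, and so $\sqrt{MK}\le H$. Put $z=\sqrt{nMAB}=B\sqrt{MK}$, which is at least $MB\ge-M\mu$. Dividing (3.2) by $B$, we obtain

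$$0\ge(\sqrt K-\sqrt M)^2-H+\frac{\sqrt{MK}}n\big(H-\sqrt{MK}\big).$$

The right side is positive, a contradiction.

For (iii), let $F$ give probability $1-p$ to $1$ and probability $p$ to $1-1/p$, so that $\mu=0$. Fix $\lambda$ with $1-H/n<\lambda<1$. By (3.3), $\theta\to1$ in probability as $p\to0$. Since $\theta\le1$, it follows that $A(\lambda)\to1-\lambda$ and $B(\lambda)=A(\lambda)+\lambda\to1$.

Consider a nonrandomized strategy that begins with arm 1, and suppose it takes $j$ observations when it sees only ones. It meets the low value with probability $\pi_j=1-\prod_{k<j}(1-p\rho_k)=pH_j+O(p^2)$. Its worth minus $n\lambda$ is therefore at most

$$j(1-\lambda)+(n-1/p)\pi_j\longrightarrow j(1-\lambda)-H_j .$$

The limit is negative for $1\le j\le n$, because $H_j/j\ge H/n$. So for small $p$ we have $\Lambda_n(MF)<\lambda$. Since $A/B$ is nonincreasing in $\lambda$,

$$K_n(MF)\ge nA(\lambda)/B(\lambda)\longrightarrow n(1-\lambda).$$

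Let $\lambda$ decrease to $1-H/n$. □

REMARK. Since $H/M\ge\log(1+n/M)$, the ratio $\sup_FK_n(MF)/H$ tends to 1 whenever $n/M\to\infty$. The factor $K_n$ is unchanged by increasing affine transformations of the returns, so Bernoulli arms are asymptotically the worst case.

Theorem 4.1 also shows that (1.1) is nearly an equality for long horizons, uniformly in $F$.

**COROLLARY 4.1.** *For all $\alpha$ and $n\ge2$,*

$$0\le b_n(\alpha)-\Lambda_n(\alpha)\le\left[\frac{2(M+1)(H-1)}{n-1}\right]^{1/(M+1)}\big(b_n(\alpha)-\mu\big).$$

PROOF. Write $b=b_n(\alpha)$ and $\lambda=\Lambda_n(\alpha)=\Lambda_{n-1}(\alpha+\delta_b)$. By (1.1), $b\ge\lambda\ge\mu$, and we may assume $b>\mu$. Put $u=(b-\lambda)/(b-\mu)$, and let $A'$ and $B'$ be the values of $A(\lambda)$ and $B(\lambda)$ for the parameter $\alpha+\delta_b$.

In (2.2) with $k=1$ we have $\Pr(V_0\le v)=v^M$. Jensen's inequality and (2.1) give

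$$A'\ge(b-\mu)E(u-V_0)^+=\frac{(b-\mu)u^{M+1}}{M+1},\qquad 0\le B'-A'=(b-\mu)\Big(\frac M{M+1}-u\Big).$$

Hence

$$\frac{A'}{B'}\ge\frac{u^{M+1}}{u^{M+1}+M-(M+1)u}\ge\frac{u^{M+1}}M .$$

For weight $M+1$ and horizon $n-1$, the counterpart of $H$ is $(M+1)(H-1)/M$. So Theorem 4.1 gives $(n-1)A'/B'\le2(M+1)(H-1)/M$. □

## 5. Long horizons

The extremal distributions in Theorem 4.1 depend on $n$. We now fix $\alpha$ and write $\Lambda_n=\Lambda_n(\alpha)$. Let $U\le\infty$ be the upper endpoint of the support of $F$, and put

$$C(\lambda)=E[(\theta-\lambda)^+;X_1>\lambda].$$

On $\{X_1\le\lambda\}$, (2.2) gives $E[(\theta-\lambda)^+\mid X_1]\le\rho_1A(\lambda)$. Thus $A-C\le\rho_1A$, or

$$A(\lambda)\le(M+1)C(\lambda).\tag{5.1}$$

**LEMMA 5.1.** *Suppose $0<F(x_0)<1$. There are positive constants $c_0$ and $\gamma$ such that, for all $\lambda>x_0$ and $\varepsilon>0$,*

$$\Pr\big(|\theta-\lambda|\le\varepsilon(\lambda-x_0)\big)\le c_0\varepsilon^\gamma .$$

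PROOF. We may assume $\varepsilon\le\frac12$. Write $\theta=w\theta_0+(1-w)\theta_1$, where $w=P(-\infty,x_0]$, and $\theta_0$ and $\theta_1$ are the means of $P$ conditioned on $(-\infty,x_0]$ and on its complement. Then $w$ has a beta distribution and is independent of $(\theta_0,\theta_1)$.

Given $(\theta_0,\theta_1)$, the variable $\theta-\lambda$ is affine in $w$ and is at most $-(\lambda-x_0)$ at $w=1$. If the event can occur at all, the slope has absolute value at least $(\lambda-x_0)/2$. The event then confines $w$ to an interval of length at most $4\varepsilon$. The result follows because a beta distribution function is Hölder continuous. □

**THEOREM 5.1.** *Suppose $F$ has no atom at $U$. Then, as $n\to\infty$, $\Lambda_n\to U$ and*

$$\Lambda_n-\mu\sim nC(\Lambda_n).\tag{5.2}$$

*Consequently $K_n(\alpha)\sim A(\Lambda_n)/C(\Lambda_n)$ and $\limsup K_n(\alpha)\le M+1$.*

PROOF. Evaluate $A$, $B$, $C$ and $B_k=E[(\lambda-\theta)^+\mid\mathcal F_k]$ at $\lambda=\Lambda_n$. By Theorem 4.1,

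$$0<A/B\le2H_n/n\to0.\tag{5.3}$$

By (2.2), $A(\lambda)>0$ exactly when $\lambda<U$. So $\Lambda_n<U$ and $\Lambda_n\to U$. Also $B\sim B-A=\Lambda_n-\mu$.

If $X_1\le\Lambda_n$, then (1.1) shows that arm 2 is optimal from the second stage on. The argument of (4.1) therefore gives $\Lambda_n-\mu\le(n-1)C$.

For the opposite inequality fix $c>M+1$. Let $\tau=1$ if $X_1\le\Lambda_n$, and otherwise let $\tau$ be the first $k\ge1$ with $B_k\ge c\rho_kB$. Put $q_k=\Pr(\tau>k)$. For $k\ge1$, Corollary 2.1 and the definition of $\tau$ give

$$E[(\theta-\Lambda_n)^+;\tau>k]\ge C-A/c,\qquad E[(\Lambda_n-\theta)^+;\tau>k]\le c\rho_kq_kB .$$

No strategy is worth more than $n\Lambda_n$. So by (5.1),

$$(n-1)C\Big(1-\frac{M+1}c\Big)\le\Lambda_n-\mu+cB\sum_{k=1}^{n-1}\rho_kq_k.\tag{5.4}$$

We show that the sum in (5.4) tends to zero. For each $k\ge1$ we have $q_k\le1-F(\Lambda_n)\to0$, so it suffices to find a summable bound that does not depend on $n$.

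Let $(2cM)^2\le k<n$. On $\{\tau>k\}$ we have $B_k\le\frac12k^{-1/2}B$. By Markov's inequality, on this event

$$\Pr(\Lambda_n-\theta\le k^{-1/2}B\mid\mathcal F_k)\ge\tfrac12 .$$

Choose $x_0$ as in Lemma 5.1. Since $x_0<U$, there is a constant $c_1$ such that $B\le c_1(\Lambda_n-x_0)$ for all large $n$. Using (5.3) and $H_n/n\le H_k/k$, we obtain

$$q_k\le2\Pr\big(|\theta-\Lambda_n|\le k^{-1/2}B\big)+2k^{1/2}\frac AB\le2c_0(c_1k^{-1/2})^\gamma+4k^{-1/2}H_k .$$

The right side, multiplied by $\rho_k$, is summable. So the sum in (5.4) tends to zero by dominated convergence. Letting $n\to\infty$ and then $c\to\infty$ proves (5.2).

The remaining assertions follow from $B\sim nC$ and (5.1). □

To apply the theorem, let $V$ have distribution function $v^M$ on $[0,1]$, and put $\psi(x,t)=E[(1-V)x+Vt-\lambda]^+$. By (2.2) and a direct integration,

$$C(\lambda)=E\int_{(\lambda,\infty)}\psi(x,\theta)\,dF(x),\qquad\psi(x,t)=\frac{(x-\lambda)^{M+1}}{(M+1)(x-t)^M}\quad(t\le\lambda<x).\tag{5.5}$$

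EXAMPLE 5.1. Let $F$ be uniform on $[0,1]$. The identity of Cifarelli and Regazzini (1990) states that, for $s>1$,

$$E(s-\theta)^{-M}=\exp\Big\{-M\int\log(s-x)\,dF(x)\Big\}.$$

Letting $s\downarrow1$ gives $E(1-\theta)^{-M}=e^M$.

Put $\varepsilon=1-\lambda$ and $x=\lambda+\varepsilon v$ with $0<v<1$. Then $\varepsilon^{-M-1}\psi(x,\theta)\le(1-\theta)^{-M}$. This follows from $x-\theta\ge v(1-\theta)$ when $\theta\le\lambda$, and from $\psi\le\varepsilon$ otherwise. Dominated convergence in (5.5) gives $C(\lambda)\sim e^M\varepsilon^{M+2}/[(M+1)(M+2)]$. Hence

$$1-\Lambda_n\sim\left[\frac{(M+1)(M+2)}{2e^Mn}\right]^{1/(M+2)}.\tag{5.6}$$

By comparison, $1-\Lambda_n(0\cdot F)\sim n^{-1/2}$. □

EXAMPLE 5.2. Let $F$ be standard normal, with density $\varphi$. On $\{\theta\le\lambda/2\}$, substitute $x=\lambda+v/\lambda$ in (5.5). By dominated convergence, this part of $C(\lambda)$ is asymptotic to $\Gamma(M+1)\varphi(\lambda)\lambda^{-2M-2}$.

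On $\{\theta>\lambda/2\}$ we have $\psi\le x-\lambda+\theta$, so for $\lambda\ge1$ the remaining part is at most $\varphi(\lambda)E[1+\theta;\theta>\lambda/2]$. This is negligible because $\theta$ has moments of all orders. Thus $n\Gamma(M+1)\varphi(\Lambda_n)\sim\Lambda_n^{2M+3}$, and

$$\Lambda_n^2=2\log n-(2M+3)\log(2\log n)+\log\frac{\Gamma(M+1)^2}{2\pi}+o(1).\tag{5.7}$$

□

EXAMPLE 5.3. Let $1-F(x)=x^{-\beta}$ for $x\ge1$, where $\beta>1$. Let $Y=1-V$, and let $X$ have distribution $F$ independently of $Y$. Then

$$EY^\beta=\frac{\Gamma(\beta+1)\Gamma(M+1)}{\Gamma(M+\beta+1)}.$$

For $\lambda\ge1$,

$$E[(YX-\lambda)^+\mid Y]=\frac{Y^\beta\lambda^{1-\beta}}{\beta-1},\qquad0\le C(\lambda)-E(YX-\lambda)^+\le\mu\lambda^{-\beta}.$$

Hence

$$\Lambda_n\sim\Big(\frac{nEY^\beta}{\beta-1}\Big)^{1/\beta}\sim(EY^\beta)^{1/\beta}\Lambda_n(0\cdot F).\tag{5.8}$$

Moreover, by (2.2),

$$A(\lambda)=E[X_1(1-\lambda/\theta)^+]\ge E[Y^{-1}(YX-\lambda)^+].$$

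So $\liminf K_n(\alpha)\ge EY^{\beta-1}/EY^\beta=1+M/\beta$. Letting $\beta\downarrow1$ shows that the constant $M+1$ in Theorem 5.1 cannot be reduced. □

By Corollary 4.1, each of (5.6), (5.7) and (5.8) remains true with $b_n(\alpha)$ in place of $\Lambda_n$. For the uniform prior, the bound $b_n(\alpha)\le\Lambda_n(0\cdot F)$ therefore approaches 1 at the wrong polynomial rate. For the Pareto prior it is too large by a constant factor.

When (3.4) fails, we have determined $\sup_FK_n(MF)$ only within the limits (1.2). We conjecture that it equals $H$ for all $n$ and $M$.
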